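# Gaussian Rate–Distortion, Capacity and Covering Laws for the Inverse Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate inverse Gaussian type (MIGT) distribution has the same normalization constant as the elliptical distribution with the same generating function. This paper asks whether the two are also equally hard to compress. We show that under the inverse divergence, the inverse Gaussian source has exactly the rate–distortion function $\frac12\log(\sigma^2/D)$. It is the unique hardest source of its dispersion, and it has no Wyner–Ziv rate loss. Dually, the inverse Gaussian channel has capacity $\frac12\log(1+P/N)$, even under interference known only to the transmitter. In $n$ dimensions, we prove that divergence balls can be covered by smaller ones within a polynomial factor of the Euclidean volume bound. Consequently, for every nonincreasing generating function, the optimal code lengths of MIGT and elliptical vectors differ by at most $8\log n+O(1)$, uniformly in all parameters.

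## I. Introduction

The Gaussian distribution and the squared distance give information theory an unusually complete set of solutions. These include the rate–distortion function [1], the absence of loss in source and channel coding with one-sided side information [2], [3], and nearly optimal coverings of a ball [4]. The usual proofs rely on additive noise and rotational symmetry.

Kobayashi and Watanabe [5] studied estimation under an increasing function $f$ of the inverse divergence. They showed that no bias correction is needed for inverse Gaussian type distributions [6], and they introduced the MIGT distribution. They also observed that its normalization constant equals that of an elliptical distribution.

This paper asks whether that coincidence extends to the cost of describing the data. No change of variables turns the inverse divergence into a squared distance, because it is not symmetric. Nevertheless, all four results above have counterparts with the same formulas (Table I). We obtain them by replacing additive Gaussian noise with a compound Poisson test channel.

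**Table I. Laws shared by the squared distance and the inverse divergence**

| Quantity | Value | Squared | Inverse |
|---|---|---|---|
| Rate–distortion function | $\frac12\log(\sigma^2/D)$ | [1] | Theorem 1 |
| Wyner–Ziv rate loss | $0$ | [2] | Theorem 1 |
| Dirty-paper capacity | $\frac12\log(1+P/N)$ | [3] | Theorem 2 |
| Covering number of a ball | $(T/t)^{n/2}$, up to a polynomial in $n$ | [4] | Theorem 3 |

## II. Inverse divergence as a distortion measure

### A. Problem setting

Logarithms are natural. For $x,y>0$, let

$$d(x,y)=\frac{(x-y)^2}{y^2x}=z(x,y)^2,\qquad z(x,y)=\frac1{\sqrt x}-\frac{\sqrt x}{y}.$$

On $\mathbb R_{++}^n$, put $\Delta(\boldsymbol x,\boldsymbol y)=\sum_i d(x_i,y_i)$ and $B(\boldsymbol y,t)=\{\boldsymbol x:\Delta(\boldsymbol x,\boldsymbol y)\le t\}$. The weights $\lambda_i$ of [5] are removed by rescaling, since $\lambda d(x,y)=d(x/\lambda,y/\lambda)$.

Densities are taken with respect to $\mu(dx)=x^{-3/2}dx$. In the coordinate $w=x^{-1/2}$, the function $z=w-1/(yw)$ increases from $-\infty$ to $\infty$, and

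$$\frac{\partial z}{\partial w}\ge1\ \text{ everywhere},\qquad \frac{\partial z}{\partial w}\le2\ \text{ where }z\ge0. \tag{1}$$

Moreover, $\mu=2\,dw=\bigl(1+z/\sqrt{z^2+4/y}\bigr)dz$. The odd term cancels when an even function of $z$ is integrated. Hence, for $g\ge0$,

$$\int g(\Delta(\boldsymbol x,\boldsymbol y))\,\mu^n(d\boldsymbol x)=\int_{\mathbb R^n}g(\|\boldsymbol z\|^2)\,d\boldsymbol z=:C_g. \tag{2}$$

This is the observation of [5]. In particular, $\mu^n(B(\boldsymbol y,t))=\omega_nt^{n/2}$, where $\omega_n$ is the volume of the Euclidean unit ball.

The MIGT distribution has density $g(\Delta(\boldsymbol x,\boldsymbol\theta))/C_g$. The inverse Gaussian density is the special case

$$p_s(x|\theta)=\sqrt{s/\pi}\;e^{-s\,d(x,\theta)},$$

for which $\mathbb E X=\theta$ and $\mathbb E\,d(X,\theta)=1/(2s)$. Any positive random variable with mean $\theta$ satisfies

$$\mathbb E\,d(X,y)=\mathbb E\,d(X,\theta)+d(\theta,y). \tag{3}$$

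### B. Existing results

Banerjee et al. [7] developed rate–distortion theory for Bregman divergences. The Itakura–Saito case goes back to Buzo et al. [8]. The recent constructive theory of Xu et al. [9] treats the gamma source through a test channel whose posteriors stay in one family, as ours do.

For general Bregman divergences, Boutoille and Pagès [10] determine the high-resolution quantization error in fixed dimension. The coverings of Abdullah et al. [11] lose a factor exponential in the dimension. Kostina and Verdú [12] give finite-blocklength approximations for a fixed memoryless source, and they use Rogers' covering theorem in the Gaussian case. Corollary 2 follows that use of coverings.

Channels with inverse Gaussian output arise in models of neurons. Kostal [13] approximated the capacity of the perfect integrate-and-fire neuron. Xing et al. [14] solved an energy-efficiency problem in which the input rescales time. In Theorem 2, the input changes only the drift.

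The compound Poisson family used below is the Tweedie family of index $3/2$. Its duality with the inverse Gaussian family is known [15], as is its special role in sequential prediction [16]. The Markov-chain criterion for the absence of side-information loss is also known [17]. To our knowledge, Theorems 1–3 are new.

## III. Sources and channels under inverse divergence

Rates and capacities in this section are the usual single-letter quantities.

### A. Compound Poisson test channel

**Definition 1.** For $b\ge0$, let $W_b(\cdot|x)$ be the law of $U=G/x$, where $G$ is the sum of a Poisson$(b/x)$ number of independent standard exponential variables. Thus,

$$W_b(du|x)=e^{-ux-b/x}\,m_b(du),\qquad m_b(du)=\delta_0(du)+\sum_{k\ge1}\frac{b^ku^{k-1}}{k!\,(k-1)!}\,du .$$

For $0<r\le s$ and $\theta>0$, define

$$\psi_{r,s}(u,\theta)=\sqrt{\frac{s}{u+r/\theta^2}},\qquad Q_{r,s}(du|\theta)=\sqrt{\frac rs}\exp\Bigl(\frac{2r}{\theta}-\frac{2s}{\psi_{r,s}(u,\theta)}\Bigr)m_{s-r}(du).$$

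Note that $W_b$ does not depend on $\theta$.

**Lemma 1.** Write $y=\psi_{r,s}(u,\theta)$.

(a) $Q_{r,s}(\cdot|\theta)$ is a probability measure, and

$$p_r(x|\theta)\,W_{s-r}(du|x)=p_s(x|y)\,Q_{r,s}(du|\theta). \tag{4}$$

Equivalently,

$$\frac{dW_{s-r}(\cdot|x)}{dQ_{r,s}(\cdot|\theta)}(u)=\sqrt{\frac sr}\;e^{\,r\,d(x,\theta)-s\,d(x,y)}. \tag{5}$$

(b) Fix $x$, let $U\sim W_{s-r}(\cdot|x)$, and put $\xi=\bigl(\sqrt{Ux}-\sqrt{(s-r)/x}\bigr)^2$. Then

$$s\,d\bigl(x,\psi_{r,s}(U,\theta)\bigr)\le r\,d(x,\theta)+\xi. \tag{6}$$

Moreover, $\Pr(\xi>\ell)\le2e^{-\ell}$ for all $\ell>0$, and hence $\mathbb E\xi\le2$.

The proof is given in Appendix B.

### B. Rate–distortion function

Let $X>0$ be a source, and let $S$ be side information in a standard Borel space. We use two rate functions, both under the constraint $\mathbb E\,d(X,\hat X)\le D$.

- $R_{X|S}(D)$ is the infimum of $I(X;\hat X|S)$. It corresponds to $S$ being known at both ends.
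- $R_{\rm WZ}(D)$ is the infimum of $I(X;U|S)$ over Markov chains $U-X-S$, with $\hat X$ a function of $(U,S)$. It corresponds to $S$ being known only to the decoder [2].

For constant $S$, both are the ordinary rate–distortion function.

**Assumption 1.** $\mathbb E[X+1/X]<\infty$, and $\sigma^2:=\mathbb E\,d(X,\theta_S)>0$, where $\theta_S=\mathbb E[X|S]$.

Here $\sigma^2=\mathbb E[1/X]-\mathbb E[1/\theta_S]$ is finite.

**Theorem 1.** Under Assumption 1, for $0<D<\sigma^2$,

$$R_{X|S}(D)\le R_{\rm WZ}(D)\le\frac12\log\frac{\sigma^2}{D}. \tag{7}$$

If $X$ given $S$ has density $p_r(\cdot|\theta_S)$ with $r=1/(2\sigma^2)$, both inequalities are equalities for every such $D$. Conversely, equality in the second inequality at a single $D$ forces this conditional distribution.

*Proof.* The first inequality follows from data processing.

For the second, set $r=1/(2\sigma^2)$. For $s\ge r$, draw $U\sim W_{s-r}(\cdot|X)$, conditionally independently of $S$. Put $\hat X_s=\psi_{r,s}(U,\theta_S)$ and $D(s)=\mathbb E\,d(X,\hat X_s)$. Then $D(r)=\sigma^2$, and (6) gives $D(s)\le5/(2s)$.

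The function $D(s)$ is continuous. Indeed, realize $G$ as an independent compound Poisson process evaluated at time $(s-r)/X$. Then $d(X,\hat X_s)$ is almost surely continuous at each fixed $s$, and these variables are uniformly integrable by Lemma 1(b). We can therefore choose $s>r$ with $D(s)=D$.

Taking the expected logarithm of (5), we obtain

$$I(X;U|S)+\mathbb E\,\mathrm{KL}\bigl(P_{U|S}\,\|\,Q_{r,s}(\cdot|\theta_S)\bigr)=\frac12\log\frac sr+\frac12-sD\le\frac12\log\frac{\sigma^2}{D}. \tag{8}$$

The last step is $\log(2sD)\le2sD-1$. This proves (7).

Suppose that the second inequality of (7) is an equality. Then the KL term in (8) vanishes. Put $b=s-r>0$. Comparing densities with respect to $m_b$ and using (4) gives, almost surely,

$$\mathbb E\bigl[e^{-uX-b/X}\,\big|\,S\bigr]=\int e^{-ux-b/x}\,p_r(x|\theta_S)\,\mu(dx)$$

for almost every $u>0$. By uniqueness of Laplace transforms, $X$ given $S$ has density $p_r(\cdot|\theta_S)$.

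Finally, suppose that $X$ has this conditional density, and take $s=1/(2D)$. Since $p_s(\cdot|y)$ is a probability density for every $y$, any admissible $\hat X$ satisfies

$$I(X;\hat X|S)\ge\mathbb E\log\frac{p_s(X|\hat X)}{p_r(X|\theta_S)}\ge\frac12\log\frac sr=\frac12\log\frac{\sigma^2}{D}.\qquad\square$$

**Corollary 1.** The inverse Gaussian source satisfies the Equitz–Cover condition [18] for successive refinability. That is, for $0<D_2<D_1<\sigma^2$, there are optimal reproductions forming a Markov chain $X-\hat X_2-\hat X_1$.

*Proof.* Let $X\sim p_r(\cdot|\theta)$ and $s_i=1/(2D_i)$. Given $X$, draw $U_1\sim W_{s_1-r}(\cdot|X)$ and $U_2\sim W_{s_2-s_1}(\cdot|X)$ independently. Put $\hat X_1=\psi_{r,s_1}(U_1,\theta)$ and $\hat X_2=\psi_{s_1,s_2}(U_2,\hat X_1)$.

By (4), $X$ given $U_1$ has density $p_{s_1}(\cdot|\hat X_1)$. By (4) again, $X$ given $(U_1,U_2)$ has density $p_{s_2}(\cdot|\hat X_2)$. Thus the Markov property holds, and $\hat X_i$ has distortion $D_i$ and rate $\frac12\log(s_i/r)$. $\square$

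### C. Channel capacity

Consider the channel whose output $Y$, given the input $X$, has density $p_s(\cdot|X)$ with $s=1/(2N)$. A state $S>0$ enters through the constraint $\mathbb E\,d(X,S)\le P$.

This constraint has a physical meaning. Let a Brownian particle with variance $N$ per unit time start at $0$ in a medium with drift $1/S$. The transmitter adds a constant drift $a$, giving total drift $1/X=1/S+a>0$. The receiver observes the time $Y$ at which the particle first reaches $1$. Then

$$d(X,S)=a^2X=\mathbb E[a^2Y\mid X,S],$$

which is the expected energy spent until arrival.

Let $C_{\rm both}=\sup I(X;Y|S)$, which corresponds to a state known at both ends. Let $C_{\rm GP}=\sup[I(U;Y)-I(U;S)]$, over laws of $(U,X)$ given $S$ with $I(U;S)<\infty$. This is the Gel'fand–Pinsker expression [19] for a state sequence known in advance to the transmitter alone. Both suprema are subject to the energy constraint.

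**Theorem 2.** For every state distribution with $\mathbb E[S+1/S]<\infty$,

$$C_{\rm GP}=C_{\rm both}=\frac12\log\Bigl(1+\frac PN\Bigr).$$

*Proof.* Set $r=1/(2(P+N))$. By (3), $\mathbb E\,d(Y,S)=N+\mathbb E\,d(X,S)\le P+N$. Therefore,

$$I(U;Y)-I(U;S)\le I(U;Y|S)\le I(X;Y|S)\le\mathbb E\log\frac{p_s(Y|X)}{p_r(Y|S)}\le\frac12\log\frac sr .$$

To attain this bound, draw $U\sim Q_{r,s}(\cdot|S)$ and put $X=\psi_{r,s}(U,S)$. By (4), the law of $(Y,U)$ given $S$ is $p_r(y|S)\mu(dy)\,W_{s-r}(du|y)$. Hence $\mathbb E\,d(Y,S)=P+N$, so the energy is $P$.

The same factorization shows that $S-Y-U$ is a Markov chain. Consequently,

$$I(U;S)\le I(Y;S)\le\mathbb E\,\mathrm{KL}\bigl(p_r(\cdot|S)\,\|\,p_r(\cdot|1)\bigr)=r\,\mathbb E\,d(S,1)<\infty,$$

and

$$I(U;Y)-I(U;S)=I(U;Y|S)=\mathbb E\log\frac{p_s(Y|X)}{p_r(Y|S)}=\frac12\log\frac sr.\qquad\square$$

### D. Discussion

The optimal values are Gaussian, but the optimal distributions are not. The reproduction given by (4) has an atom at $\theta\sqrt{\sigma^2/D}$, a density below that point, and no mass above it. The same holds for the optimal channel input given $S$, with the atom at $S\sqrt{1+P/N}$.

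Neither value depends on the mean. In particular, the speed of the medium has no effect on the capacity per particle, and the receiver need not know it.

## IV. Extension to multi-dimensional case

We now turn to actual codebooks and general generating functions. Let $\mathcal N(\boldsymbol\theta,T,t)$ be the least number of balls $B(\boldsymbol y,t)$, with $\boldsymbol y\in\mathbb R_{++}^n$, that cover $B(\boldsymbol\theta,T)$.

**Theorem 3.** There is an absolute constant $c$ such that, for all $n\ge1$, $\boldsymbol\theta\in\mathbb R_{++}^n$ and $0<t\le T$,

$$\Bigl(\frac Tt\Bigr)^{n/2}\le\mathcal N(\boldsymbol\theta,T,t)\le c\,n^8\Bigl(\frac Tt\Bigr)^{n/2}.$$

The proof is given in Appendix A. The difficulty is that, under the test channel, points at the same divergence from $\boldsymbol\theta$ have different distortion distributions. We therefore mix polynomially many codeword distributions and show that one of them suits each point.

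For comparison, we use Rogers' theorem [4] in the following form. A Euclidean ball of radius $\rho\ge1$ can be covered by $O(n^{5/2})\rho^n$ unit balls, with an absolute implied constant. Enlarging $c$ if necessary, the bounds of Theorem 3 thus also hold for the squared distance.

**Assumption 2.** The generating function $g$ is nonincreasing, and $0<C_g<\infty$.

Let $\boldsymbol X$ have the MIGT distribution, and let $\boldsymbol Z$ have Lebesgue density $g(\|\boldsymbol z\|^2)/C_g$. Let $M_{\boldsymbol X}(t,\varepsilon)$ be the least size of a codebook $\mathcal C$ with

$$\Pr\Bigl(\min_{\boldsymbol y\in\mathcal C}\Delta(\boldsymbol X,\boldsymbol y)>t\Bigr)\le\varepsilon .$$

Also define the population loss of [5] with at most $M$ centers,

$$L_{\boldsymbol X}(M)=\inf_{|\mathcal C|\le M}\mathbb E\min_{\boldsymbol y\in\mathcal C}f(\Delta(\boldsymbol X,\boldsymbol y)).$$

Define $M_{\boldsymbol Z}$ and $L_{\boldsymbol Z}$ in the same way, using the squared distance.

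**Corollary 2.** Under Assumption 2, the following hold.

(a) For all $t>0$ and $0<\varepsilon<1$,

$$\bigl|\log M_{\boldsymbol X}(t,\varepsilon)-\log M_{\boldsymbol Z}(t,\varepsilon)\bigr|\le8\log n+\log c .$$

(b) For every nondecreasing $f:\mathbb R_+\to[0,1]$ and all positive integers $M,K$,

$$L_{\boldsymbol X}(cn^8KM)\le L_{\boldsymbol Z}(M)+\frac1K,\qquad L_{\boldsymbol Z}(cn^8KM)\le L_{\boldsymbol X}(M)+\frac1K .$$

*Proof.* By (2), $V=\Delta(\boldsymbol X,\boldsymbol\theta)$ has the law of $\|\boldsymbol Z\|^2$. Its distribution function $F$ is continuous, and it is strictly increasing until it reaches $1$.

A union of $M$ balls $B(\boldsymbol y,t)$ has $\mu^n$-measure at most that of $B(\boldsymbol\theta,M^{2/n}t)$. Since $g$ is nonincreasing, this last ball has the largest probability among sets of its measure. Thus, whenever $|\mathcal C|\le M$,

$$\Pr\Bigl(\min_{\boldsymbol y\in\mathcal C}\Delta(\boldsymbol X,\boldsymbol y)\le t\Bigr)\le F(M^{2/n}t). \tag{9}$$

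Put $M_0=\max\{1,F^{-1}(1-\varepsilon)/t\}^{n/2}$. By (9) and Theorem 3,

$$M_0\le M_{\boldsymbol X}(t,\varepsilon)\le cn^8M_0. \tag{10}$$

The same bounds hold for $\boldsymbol Z$, which proves (a).

For (b), (9) gives $L_{\boldsymbol X}(M)\ge\mathbb Ef(M^{-2/n}V)$. The case $K=1$ is trivial. Otherwise, put $T_k=F^{-1}(k/K)$ for $1\le k<K$. Cover each $B(\boldsymbol\theta,T_k)$ by at most $cn^8M$ balls $B(\boldsymbol y,M^{-2/n}T_k)$. Using all these centers gives

$$L_{\boldsymbol X}(cn^8KM)\le\frac1K\sum_{k=1}^{K-1}f(M^{-2/n}T_k)+\frac1K\le\mathbb Ef(M^{-2/n}V)+\frac1K .$$

Both bounds also hold for $\boldsymbol Z$, and (b) follows. $\square$

For example, let the $X_i$ be independent inverse Gaussian variables with a common dispersion $\sigma^2$ and arbitrary means. Then $V/\sigma^2$ is $\chi_n^2$. For fixed $\varepsilon$ and $D<\sigma^2$, (10) gives

$$\log M_{\boldsymbol X}(nD,\varepsilon)=\frac n2\log\frac{\sigma^2}{D}+\sqrt{\frac n2}\,\Phi^{-1}(1-\varepsilon)+O(\log n),$$

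where $\Phi$ is the standard normal distribution function. This is the Gaussian expansion of [12], and here it is uniform over all sequences of means. The bounds (10) remain valid when $\varepsilon$ or $D$ tends to zero at any speed.

## V. Conclusion

The equality of normalization constants observed in [5] extends to the basic limits of compression and transmission. For inverse Gaussian sources and channels, the Gaussian formulas hold exactly, with or without side information. For MIGT vectors with any nonincreasing generating function, the optimal code length agrees with the elliptical one up to a logarithmic term in the dimension. We have not optimized the exponent $8$, and we do not know whether Corollary 2 holds without monotonicity of $g$.

## Appendix A. Proof of Theorem 3

The lower bound follows from $\mu^n(B(\boldsymbol y,t))=\omega_nt^{n/2}$. For the upper bound, we first construct a random center that serves every point.

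**Lemma 2.** For $0<t\le T$, there is a probability measure $\Pi$ on $\mathbb R_{++}^n$ such that every $\boldsymbol x\in B(\boldsymbol\theta,T)$ satisfies

$$\Pi\{\boldsymbol y:\Delta(\boldsymbol x,\boldsymbol y)\le(1+1/n)t\}\ge\frac{(t/T)^{n/2}}{c_1n^{13/2}},\qquad c_1=480000.$$

*Proof.*

**Step 1: construction.** Put

$$r=\frac n{2T},\qquad s_k=r+\frac kt\quad(0\le k\le5n),\qquad r_*=\frac1T,\qquad s_*=\frac{6n}t .$$

For $0\le k<5n$ and $1\le j\le n$, assign to coordinate $i$ the parameter pair

$$(r,s_{k+1})\ \text{ if }i<j,\qquad(r_*,s_*)\ \text{ if }i=j,\qquad(r,s_k)\ \text{ if }i>j.$$

Using these pairs in Definition 1, let $\Pi_{k,j}$ be the law of $(\psi(U_i,\theta_i))_{i\le n}$ for independent $U_i\sim Q(\cdot|\theta_i)$. Set

$$\Pi=\frac12\delta_{\boldsymbol\theta}+\frac1{10n^2}\sum_{k,j}\Pi_{k,j}.$$

Fix $\boldsymbol x\in B(\boldsymbol\theta,T)$ and write $a_i=d(x_i,\theta_i)$. If $\sum_ia_i\le t$, the atom at $\boldsymbol\theta$ suffices. We therefore assume $t<\sum_ia_i\le T$. Let $\Lambda_{k,j}$ be defined like $\Pi_{k,j}$, but with each $U_i$ drawn from the corresponding test channel $W(\cdot|x_i)$.

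**Step 2: choice of $(k,j)$.** Take independent $U_{k,i}\sim W_{s_k-r}(\cdot|x_i)$, and put

$$d_{k,i}=d\bigl(x_i,\psi_{r,s_k}(U_{k,i},\theta_i)\bigr).$$

Row $k=0$ has sum $\sum_ia_i>t$. By (6), row $5n$ has expected sum at most $(n/2+2n)/s_{5n}\le t/2$. Its sum is therefore at most $t$ with probability at least $1/2$.

Pass from row $0$ to row $5n$ by replacing one entry at a time, in $5n^2$ steps. Step $(k,j)$ changes the sum from $A_{k,j}+d_{k,j}$ to $A_{k,j}+d_{k+1,j}$, where

$$A_{k,j}=\sum_{i<j}d_{k+1,i}+\sum_{i>j}d_{k,i}.$$

With probability at least $1/2$, some step takes the sum from above $t$ to at most $t$. Hence there is a deterministic pair $(k,j)$, depending on $\boldsymbol x$, with

$$\Pr(A_{k,j}\le t<A_{k,j}+d_{k,j})\ge\frac1{10n^2}.$$

Let $\ell=\log(40n^2)$. By Lemma 1(b), $s_kd_{k,j}\le ra_j+\ell$ except with probability at most $1/(20n^2)$. Thus, with probability at least $1/(20n^2)$, the variable $A=A_{k,j}$ satisfies

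$$A\le t,\qquad s_kA\ge s_kt-ra_j-\ell. \tag{11}$$

Under $\Lambda_{k,j}$, the sum $A(\boldsymbol y)=\sum_{i\ne j}d(x_i,y_i)$ has the law of $A_{k,j}$. The coordinate $y_j$ is independent of this sum, and (6) gives $\mathbb E\,d(x_j,y_j)\le3/s_*=t/(2n)$.

Let $H$ be the set of $\boldsymbol y$ for which $A(\boldsymbol y)$ satisfies (11) and $d(x_j,y_j)\le t/n$. By independence and Markov's inequality, $\Lambda_{k,j}(H)\ge1/(40n^2)$. On $H$, we have $\Delta(\boldsymbol x,\boldsymbol y)\le(1+1/n)t$.

**Step 3: change of measure.** By (5), coordinate $j$ contributes at most $e\sqrt{6nT/t}$ to the likelihood ratio $d\Lambda_{k,j}/d\Pi_{k,j}$. On $H$, the other coordinates contribute at most

$$\Bigl(\frac{s_{k+1}}r\Bigr)^{\frac{n-1}2}e^{\,r(T-a_j)-s_kA}\le\Bigl(\frac{s_{k+1}}r\Bigr)^{\frac{n-1}2}e^{\,n/2-s_kt+\ell},$$

where $a_j$ has cancelled by (11).

Put $v=s_{k+1}t=s_kt+1$, so that $s_{k+1}/r=(2v/n)(T/t)$. From $2v/n\le e^{2v/n-1}$, we get $(2v/n)^{(n-1)/2}e^{-v}\le e^{-(n-1)/2}$. Therefore, on $H$,

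$$\frac{d\Lambda_{k,j}}{d\Pi_{k,j}}\le40\sqrt6\,e^{5/2}n^{5/2}\Bigl(\frac Tt\Bigr)^{n/2}\le1200\,n^{5/2}\Bigl(\frac Tt\Bigr)^{n/2}.$$

It follows that

$$\Pi(H)\ge\frac{(t/T)^{n/2}}{10n^2\cdot40n^2\cdot1200\,n^{5/2}}.\qquad\square$$

To finish the proof of the theorem, we reduce the ball to a finite set. The one-sided bound in (1) takes the place of the triangle inequality. Put

$$t_1=\frac{t}{(1+1/n)^2},\qquad t_0=\frac{t_1}{1+1/n},\qquad T_0=(1+1/n)^2T,\qquad\delta=\frac{\sqrt{t_1}}{2n^{3/2}}.$$

For $\boldsymbol x\in B(\boldsymbol\theta,T)$, define $\boldsymbol x'$ by rounding each $z(x_i,\theta_i)$ down to a multiple of $\delta$. Since $\delta\sqrt n\le\sqrt T/n$, the point $\boldsymbol x'$ lies in $B(\boldsymbol\theta,T_0)$. The number of rounded points is at most

$$\bigl(2\sqrt T/\delta+2\bigr)^n\le(10n^{3/2})^n(T/t)^{n/2}.$$

In the coordinates $w_i=x_i^{-1/2}$, the first part of (1) gives $0\le w_i-w_i'\le\delta$. Now let $\boldsymbol y$ be any center. As $w$ increases from $w_i'$ to $w_i$, the quantity $|z(\cdot,y_i)|$ decreases while $z<0$, and afterwards it increases with slope at most $2$. Hence $|z(x_i,y_i)|\le|z(x_i',y_i)|+2\delta$, and

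$$\sqrt{\Delta(\boldsymbol x,\boldsymbol y)}\le\sqrt{\Delta(\boldsymbol x',\boldsymbol y)}+\sqrt{t_1}/n .$$

In particular, $\Delta(\boldsymbol x',\boldsymbol y)\le t_1$ implies $\Delta(\boldsymbol x,\boldsymbol y)\le t$. It remains to cover the rounded points by balls $B(\boldsymbol y,t_1)$.

We use Rogers' device of covering at random and then repairing the gaps. Apply Lemma 2 to $(T_0,t_0)$. Since $(T_0/t_0)^{n/2}\le e^{5/2}(T/t)^{n/2}$, a center drawn from $\Pi$ covers any given rounded point with probability at least

$$q=\frac{(t/T)^{n/2}}{c_1e^{5/2}n^{13/2}}.$$

Draw $\lceil q^{-1}n\log(10n^{3/2})\rceil$ independent centers. The expected number of uncovered rounded points is at most $(T/t)^{n/2}$. Choose an outcome meeting this bound, and add the uncovered points as centers. The total number of centers is $O(n^{15/2}\log(2n))\,(T/t)^{n/2}$, with an absolute implied constant. $\square$

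## Appendix B. Proof of Lemma 1

Put $b=s-r$. We have $d(x,y)=x/y^2-2/y+1/x$ and $s/y^2=u+r/\theta^2$. Therefore,

$$s\,d(x,y)-r\,d(x,\theta)=ux+\frac bx-\frac{2s}y+\frac{2r}\theta .$$

Exponentiating gives (4) and (5). Integrating (4) over $x$ and $u$ shows that $Q_{r,s}(\cdot|\theta)$ has mass one. This proves (a).

For (b), put $\alpha=rx/\theta^2$, $\beta=r/x$, $\nu=b/x$ and $G=Ux$. The reverse triangle inequality for the vectors $(\sqrt\alpha,\sqrt G)$ and $(\sqrt\beta,\sqrt\nu)$ gives

$$s\,d(x,y)=\bigl(\sqrt{\alpha+G}-\sqrt{\beta+\nu}\bigr)^2\le\bigl(\sqrt\alpha-\sqrt\beta\bigr)^2+\bigl(\sqrt G-\sqrt\nu\bigr)^2 .$$

This is (6).

If $\nu=0$, then $\xi=0$. Otherwise, $\mathbb Ee^{\tau G}=e^{\nu\tau/(1-\tau)}$ for $\tau<1$. Apply Chernoff's bound with $\tau=1-\sqrt{\nu/\gamma}$. It shows that $e^{-(\sqrt\gamma-\sqrt\nu)^2}$ bounds $\Pr(G\ge\gamma)$ for $\gamma>\nu$, and bounds $\Pr(G\le\gamma)$ for $0<\gamma<\nu$. Adding the two tails gives $\Pr(\xi>\ell)\le2e^{-\ell}$. $\square$

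## References

[1] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, 1959.

[2] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder II: General sources," *Inf. Control*, vol. 38, 1978.

[3] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[4] C. A. Rogers, "Covering a sphere with spheres," *Mathematika*, vol. 10, 1963.

[5] M. Kobayashi and K. Watanabe, "Unbiased estimating equation on inverse divergence and its conditions," arXiv:2404.16519, 2024.

[6] A. Sanhueza, V. Leiva, and N. Balakrishnan, "A new class of inverse Gaussian type distributions," *Metrika*, vol. 68, 2008.

[7] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh, "Clustering with Bregman divergences," *J. Mach. Learn. Res.*, vol. 6, 2005.

[8] A. Buzo, F. Kuhlmann, and C. Rivera, "Rate-distortion bounds for quotient-based distortions with application to Itakura–Saito distortion measures," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

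[9] D. Xu, Y. Huang, and X. You, "A constructive theory of closed-form rate-distortion functions," arXiv:2611.16253, 2026.

[10] G. Boutoille and G. Pagès, "Zador theorem for optimal quantization with respect to Bregman divergences," arXiv:2604.02354, 2026.

[11] A. Abdullah, J. Moeller, and S. Venkatasubramanian, "Approximate Bregman near neighbors in sublinear time: Beyond the triangle inequality," arXiv:1108.0835, 2011.

[12] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[13] L. Kostal, "Approximate information capacity of the perfect integrate-and-fire neuron using the temporal code," *Brain Res.*, 2012.

[14] J. Xing, T. Berger, M. Sungkar, and W. B. Levy, "Energy efficient neurons with generalized inverse Gaussian conditional and marginal hitting times," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

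[15] G. Letac, "Duality for real and multivariate exponential families," arXiv:2104.05510, 2021.

[16] P. Bartlett, P. Grünwald, P. Harremoës, F. Hedayati, and W. Kotłowski, "Horizon-independent optimal prediction with log-loss in exponential families," *Proc. COLT*, 2013.

[17] S. S. Pradhan, J. Chou, and K. Ramchandran, "Duality between source coding and channel coding and its extension to the side information case," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[18] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[19] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.
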